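# The Worst-Case Penalty of I.I.D. Guessing Subject to Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**—A finite-alphabet memoryless source is guessed within an additive distortion level by random queries whose letters are i.i.d. We study the penalty of this restriction, namely the amount by which the best resulting exponent of the $\rho$-th guessing moment exceeds the optimal exponent $E$. If every source letter has a reproduction within the distortion level, the penalty is at most
$$\rho\log\Big[1+\big(1+\tfrac1\rho\big)\big(e^{(E_0-E)/(1+\rho)}-1\big)\Big],$$
where $E_0$ is the exponent of guessing a best reproduction of every letter. Examples with growing alphabets approach this bound at every value of $E_0-E$. For each source, the worst penalty over all distortion measures is $\rho/(1+\rho)$ times the lossless guessing exponent, up to an additive constant depending only on $\rho$. This much can be lost even when $E=0$. Under Hamming distortion on $K$ letters, with $\rho$ and the level $\Delta\in(0,1)$ fixed, the worst penalty is $\rho(1-\Delta)\log\log K+O(1)$.

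## I. Introduction

In guessing subject to distortion [3], a guesser submits reproduction sequences until one of them lies within distortion $\Delta$ of the source sequence. Performance is measured by the exponential growth rate of the $\rho$-th moment of the number of queries. An asynchronous guesser cannot keep track of past queries, so it draws them independently from a fixed distribution. This alone does not increase the optimal exponent [5], [6].

Kuzuoka [5] proposed a simpler scheme, in which every letter of every query is drawn independently from one distribution. He determined the best exponent of such i.i.d. strategies and wrote their penalty as the difference between a min-max and a max-min. The expression shows that the penalty is nonnegative but leaves its size open: [5] gives neither an upper bound nor an example in which it is positive. In lossless guessing the penalty is zero [4].

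This paper determines how large the penalty can be. Throughout, alphabets are finite and every source letter has a reproduction within the distortion level.

### A. Contributions

Let $E$ be the optimal exponent, $E^{\rm iid}$ the best i.i.d. exponent, and $E_0$ the exponent of guessing a best reproduction of every letter. We prove an inequality among these three numbers (Theorem 1), and we construct examples with growing alphabets showing that it is sharp at every value of $E_0-E$ (Theorem 2). In particular, i.i.d. strategies always obtain the fraction $1/(1+\rho)$ of the saving $E_0-E$, up to one nat, and no larger fraction can be guaranteed.

The loss is not caused by special sources. Every source admits a distortion measure for which $E=0$ while $E^{\rm iid}$ is at least $\rho/(1+\rho)$ times the lossless exponent, minus a constant depending only on $\rho$ (Theorem 3).

If every letter has a reproduction of zero distortion and $\Delta>0$, the penalty is at most logarithmic in $E_0-E$ (Theorem 4). It is still unbounded, even for Hamming distortion. There we find the worst case up to an additive constant depending on $\rho$ and $\Delta$, and a Zipf source attains it to this accuracy (Theorem 5).

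### B. Related Work

Guessing moments originate with Massey [1] and Arikan [2], and the exponent $E$ is due to Arikan and Merhav [3]. Salamatian *et al.* [4] introduced asynchronous guessing as a model of botnet attacks. Cohen and Merhav [6] attain $E$ with universal randomized strategies whose letters are not i.i.d.

We work with parametric formulas for the two exponents, and these formulas are known. The one for $E$ involves the function that defines Blahut's source coding exponent [8]; see [3], [9]. The one for a fixed letter distribution was derived by Tridenski and Zamir [7] for i.i.d. codebooks. They also observed numerically that it can have two local maxima in the slope parameter.

Our examples build on an idea of Ahlswede [10], who placed two blocks of letters at different distortion scales to make the rate-distortion function nonconcave in the source. We use many scales and nested sets of reproductions. We know of no earlier upper bound on the penalty beyond the trivial $E^{\rm iid}\le E_0$, and of no earlier determination of its worst case.

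### C. Organization

Section II defines the exponents and gives their parametric forms. The results are stated in Section III and proved in Section IV. Section V lists what remains open. Two auxiliary propositions are proved in the appendices.

## II. Preliminary

Logarithms are natural. Fix $\rho>0$ and put
$$\alpha\triangleq\frac1{1+\rho},\qquad \beta\triangleq\frac{\rho}{1+\rho}.$$

A *problem* consists of a positive distribution $P$ on a finite set $\mathcal X$, a finite set $\hat{\mathcal X}$, a distortion measure $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$, and a level $\Delta$ such that
$$d_{\min}(x)\triangleq\min_{y\in\hat{\mathcal X}}d(x,y)\le\Delta\quad\text{for all }x.$$
The source is memoryless with marginal $P$, and block distortion is the average of $d$ over the letters.

For distributions $T$ on $\mathcal X$ and $Q$ on $\hat{\mathcal X}$, let
$$R(T,Q|\Delta)\triangleq\min_V\,[I(T,V)+D(TV\Vert Q)],$$
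where $V$ ranges over the channels with $\sum_{x,y}T(x)V(y|x)d(x,y)\le\Delta$. The rate-distortion function is $R(T|\Delta)=\min_QR(T,Q|\Delta)$.

**Definition 1.** Let
$$E\triangleq\max_T\,[\rho R(T|\Delta)-D(T\Vert P)],\qquad 
E^{\rm iid}\triangleq\min_Q\max_T\,[\rho R(T,Q|\Delta)-D(T\Vert P)].$$
The *penalty* of the problem is $E^{\rm iid}-E$.

By [3], $E$ is the least exponent of the $\rho$-th guessing moment over all strategies. By [5, Theorem 3 and Appendix C], $E^{\rm iid}$ is the least exponent over i.i.d. strategies. Our proofs use only Definition 1.

**Definition 2.** With $\mathcal M(x)\triangleq\{y:d(x,y)=d_{\min}(x)\}$, let
$$E_0\triangleq\log\min_Q\sum_xP(x)\,Q(\mathcal M(x))^{-\rho}.$$

This is the best i.i.d. exponent when a query is accepted only if each of its letters is a best reproduction of the corresponding source letter.

We use two standard inequalities [11]. First, by Hölder's inequality, for $b_i>0$,
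$$\min_p\sum_i b_i^{1+\rho}p_i^{-\rho}=\Big(\sum_ib_i\Big)^{1+\rho},\tag{1}$$
where $p$ ranges over nonnegative vectors with sum at most one. The minimum is attained at the probability vector proportional to $b$. Second, for nonnegative weights $v\not\equiv0$ and a positive function $F$ on $\mathcal X$, put $\Vert F\Vert_v\triangleq(\sum_xv(x)F(x)^{-\rho})^{-1/\rho}$. This functional is increasing and positively homogeneous in $F$, and Minkowski's inequality for negative exponents reads
$$\Vert F+G\Vert_v\ge\Vert F\Vert_v+\Vert G\Vert_v.\tag{2}$$

Let $Z\triangleq\sum_xP(x)^\alpha$. The Rényi entropy of order $\alpha$ is $H_\alpha(P)=\beta^{-1}\log Z$, and the lossless guessing exponent is $\rho H_\alpha(P)=(1+\rho)\log Z$ [2].

For a slope $s\ge0$, define
$$f_x(s,Q)\triangleq\sum_yQ(y)e^{s(\Delta-d(x,y))},\qquad \Phi(s,Q)\triangleq\sum_xP(x)f_x(s,Q)^{-\rho}.$$

**Proposition 1.** *For every problem,*
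$$e^{E}=\sup_{s\ge0}\min_Q\Phi(s,Q),\qquad e^{E^{\rm iid}}=\min_Q\sup_{s\ge0}\Phi(s,Q).$$

A short proof of these known formulas is included in Appendix A. We will also write
$$\Phi(s,Q)=\sum_xw_s(x)\,k_x(s,Q)^{-\rho},\tag{3}$$
where
$$w_s(x)\triangleq P(x)e^{-\rho s(\Delta-d_{\min}(x))},\qquad k_x(s,Q)\triangleq\sum_yQ(y)e^{-s(d(x,y)-d_{\min}(x))}.$$
Both $w_s$ and $k_x$ are nonincreasing in $s$. Moreover, $k_x$ is linear in $Q$ and $k_x(s,Q)\ge Q(\mathcal M(x))$. Since $\Phi(0,Q)=1$, it follows that
$$0\le E\le E^{\rm iid}\le E_0\le\min\{\rho H_\alpha(P),\ \rho\log|\hat{\mathcal X}|\}.\tag{4}$$
For the last inequality, take $Q$ uniform, or put mass $P(x)^\alpha/Z$ on one element of each $\mathcal M(x)$.

## III. Main Results

### A. General Distortion Measures

**Definition 3.** For $t\ge0$, let
$$\Pi(t)\triangleq\rho\log\Big[1+\frac{e^{\alpha t}-1}{\beta}\Big].$$

The function $\Pi$ is continuous and increasing, with $\Pi(0)=0$. It satisfies $\Pi(t)\le\beta t+\rho\log(1+1/\rho)$, and the gap in this inequality vanishes as $t\to\infty$.

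**Theorem 1.** *Every problem satisfies*
$$E^{\rm iid}-E\le\Pi(E_0-E).\tag{5}$$
*Equivalently,*
$$\alpha\,e^{E/\rho}+\beta\,e^{E^{\rm iid}/\rho}\le e^{(\alpha E+\beta E_0)/\rho}.$$

**Corollary 1.** *Every problem satisfies*
$$E^{\rm iid}\le\frac{E+\rho E_0}{1+\rho}+\rho\log\Big(1+\frac1\rho\Big).$$

The proof is in Section IV-A. The additive constant in the corollary is less than one nat. The next theorem, proved in Section IV-B, supplies the matching examples.

**Theorem 2.** *For every $A\ge1$ and $t\ge0$ there is a sequence of problems along which*
$$e^E\to A,\qquad e^{E_0}\to Ae^t+1,\qquad\liminf\,(E^{\rm iid}-E)\ge\Pi(t).$$
*If $A=1$, all problems in the sequence can be chosen to have $E=0$.*

Letting $A\to\infty$ with $t$ fixed, or $t\to\infty$ with $A=1$, and applying Theorem 1 gives the following.

**Corollary 2.**

1. *For every $t\ge0$ there is a sequence of problems with $E_0-E\to t$ and $E^{\rm iid}-E\to\Pi(t)$. Hence $\Pi$ is the smallest continuous function for which (5) holds for all problems.*
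2. *There is a sequence of problems with $E=0$, $E_0\to\infty$ and*
$$E^{\rm iid}=\frac{\rho E_0}{1+\rho}+\rho\log\Big(1+\frac1\rho\Big)+o(1).$$

Theorem 2 chooses the source together with the distortion measure. If an additive constant is allowed, the source can be prescribed.

**Theorem 3.** *For every source $P$,*
$$-(1+\rho)\log4\ \le\ \sup_{\hat{\mathcal X},d,\Delta}\big(E^{\rm iid}-E\big)-\frac{\rho^2}{1+\rho}H_\alpha(P)\ \le\ \rho\log\Big(1+\frac1\rho\Big).$$
*The lower bound is met by a problem with $\hat{\mathcal X}=\mathcal X$ and $E=0$.*

The proof is in Section IV-C.

**Remark 1.** Take $\rho=1$ and the uniform source on $K$ letters. For a suitable distortion measure, the optimal expected number of guesses is $e^{o(n)}$ at block length $n$. Every i.i.d. strategy for the same problem needs at least $(\sqrt K/16)^n e^{-o(n)}$ guesses on average.

### B. Normal and Hamming Distortion Measures

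A distortion measure is *normal* if $d_{\min}(x)=0$ for all $x$. The examples behind Theorems 2 and 3 are not normal. The next theorem shows that this is unavoidable when $E_0-E$ is large.

**Theorem 4.** *If $d$ is normal and $\Delta>0$, then*
$$E^{\rm iid}-E\le\rho\log\Big(1+\frac{E_0-E}{\rho}\Big)\le\rho\log\big(1+\log|\hat{\mathcal X}|\big).$$

The proof is in Section IV-D. Growth of this order already occurs for Hamming distortion.

**Theorem 5.** *Let $\mathcal X=\hat{\mathcal X}=\{1,\dots,K\}$ with $K\ge2$, let $d$ be Hamming distortion, and let $0<\Delta<1$. Put $\gamma\triangleq\rho(1-\Delta)$.*

1. *For every source, $E^{\rm iid}-E\le\gamma\log(2+\log K)+\rho(\Delta+\log2)$.*
2. *For the Zipf source $P(x)\propto x^{-1-\gamma}$,*
$$e^E\le(\beta\Delta)^{-1-\rho}+1+\frac1\gamma,\qquad e^{E^{\rm iid}}\ge\frac{\lfloor\log_2K\rfloor^{\gamma}}{2^{1+\gamma+\rho}\,(1+1/\gamma)}.$$

**Corollary 3.** *For fixed $\rho>0$ and $\Delta\in(0,1)$, the worst penalty under Hamming distortion on $K$ letters is $\rho(1-\Delta)\log\log K+O(1)$ as $K\to\infty$.*

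The theorem is proved in Section IV-E.

**Remark 2.** For the Zipf source, $E$ stays bounded as $K\to\infty$ while $E^{\rm iid}$ diverges. Since $\Delta$ may be arbitrarily small, the factor $\rho$ in front of the logarithms in Theorem 4 cannot be reduced, even if an additive term independent of the alphabets is allowed.

## IV. Proofs

Throughout, $Q_0$ denotes a minimizer in Definition 2 and $h_x\triangleq Q_0(\mathcal M(x))>0$.

### A. Proof of Theorem 1

We mix $Q_0$ with distributions that are optimal at selected slopes. By (3), a distribution designed for one slope also serves all smaller slopes, except for the weight $w_s$ lost in between. The component $Q_0$ pays for that lost weight.

Put $A=e^E$ and $A_0=e^{E_0}$. Take any $B>Ae^{\Pi(E_0-E)}$. We must show that $e^{E^{\rm iid}}\le B$, and by (4) we may assume $B<A_0$. Let
$$r=(A/B)^{1/\rho}\in(0,1),\qquad\lambda=\alpha r+\beta\in(0,1).$$
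The choice of $B$ says that $\alpha+\beta/r>(A_0/A)^\alpha$, that is, $A_0<B\lambda^{1+\rho}/r$. Since $(1+\rho)\lambda=r+\rho$, this can be rewritten as
$$\lambda^{-\rho}A_0-B<B\rho(1-\lambda)/r.\tag{6}$$

For an integer $N$, let $\nu=(1-\lambda)/N$ and $\delta=(A_0-\lambda^\rho B)/N>0$. By (6), we can fix $N$ so large that
$$\lambda^{-\rho}\delta\le B\big[1-(1+\nu/r)^{-\rho}\big].\tag{7}$$
Indeed, after multiplication by $N$, the two sides of (7) converge to the two sides of (6).

Fix $S>0$. For $0\le t\le S+1$, define
$$v_t(x)=w_t(x)\min\{1,S+1-t\},\qquad m(t)=\sum_xv_t(x)h_x^{-\rho}.$$
Each $v_t(x)$ is continuous and nonincreasing in $t$, and $m$ goes from $A_0$ to $0$. We can therefore choose $0=t_0<t_1<\dots<t_N$ with $m(t_j)=A_0-j\delta$. In particular, $m(t_N)=\lambda^\rho B$.

For $1\le j\le N$, let $Q_j$ minimize $\Phi(t_j,\cdot)$. Since $v_t\le w_t$, Proposition 1 gives
$$\sum_xv_{t_j}(x)\,k_x(t_j,Q_j)^{-\rho}\le A.\tag{8}$$
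Define the distribution $Q=\lambda Q_0+\nu\sum_{j=1}^NQ_j$. For $0\le j\le N$, let
$$G_j(x)=\lambda h_x+\nu\sum_{l>j}k_x(t_l,Q_l),\qquad U_j=\sum_xv_{t_j}(x)G_j(x)^{-\rho}.$$

We show by backward induction that $U_j\le B$. First, $U_N=\lambda^{-\rho}m(t_N)=B$. If $U_j\le B$ for some $j\ge1$, then
$$\begin{aligned}
U_{j-1}&=\sum_x(v_{t_{j-1}}-v_{t_j})(x)\,G_{j-1}(x)^{-\rho}+\sum_xv_{t_j}(x)\big[G_j(x)+\nu k_x(t_j,Q_j)\big]^{-\rho}\\
&\overset{\rm(a)}{\le}\lambda^{-\rho}\delta+\big(B^{-1/\rho}+\nu A^{-1/\rho}\big)^{-\rho}\\
&=\lambda^{-\rho}\delta+B(1+\nu/r)^{-\rho}\\
&\overset{\rm(b)}{\le}B.
\end{aligned}$$
In (a), the first sum is bounded using $G_{j-1}(x)\ge\lambda h_x$, and the second using (2) and (8). Step (b) is (7).

Now let $s\in[0,S]$, and let $j$ be the largest index with $t_j\le s$. Then $w_s=v_s\le v_{t_j}$. Since $k_x$ is nonincreasing in the slope, $k_x(s,Q)\ge G_j(x)$. Hence (3) gives $\Phi(s,Q)\le U_j\le B$.

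The sets $\{Q:\Phi(s,Q)\le B\text{ for all }s\le S\}$ are thus nonempty. They are compact and decrease with $S$, so they have a common element. Proposition 1 gives $e^{E^{\rm iid}}\le B$. ∎

### B. Proof of Theorem 2

We first describe a combinatorial structure that additive distortion measures can imitate.

**Definition 4.** A *staged system* consists of a source $P$ on $\mathcal X$, an alphabet $\hat{\mathcal X}$, an integer $J\ge1$, a map $\tau:\mathcal X\to\{0,\dots,J\}$ that takes the value $0$, and, for each $x$, sets
$$\hat{\mathcal X}=\mathcal B_0(x)\supseteq\mathcal B_1(x)\supseteq\dots\supseteq\mathcal B_{\tau(x)}(x)\ne\emptyset.$$
For $1\le j\le J$, let
$$\Psi_j(Q)\triangleq\sum_{x:\tau(x)\ge j}P(x)\,Q(\mathcal B_j(x))^{-\rho}.$$
Put $A^*\triangleq\max_j\min_Q\Psi_j(Q)$ and $B^*\triangleq\min_Q\max_j\Psi_j(Q)$.

Thus the acceptable set of a letter $x$ shrinks from stage to stage, and $x$ drops out after stage $\tau(x)$.

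**Proposition 2.** *Given a staged system and $L>1$, let $\Delta=1$ and*
$$d_L(x,y)=\begin{cases}1-L^{-2\tau(x)},&y\in\mathcal B_{\tau(x)}(x),\\ 1+L^{1-2j},&y\in\mathcal B_{j-1}(x)\setminus\mathcal B_j(x),\quad1\le j\le\tau(x).\end{cases}$$
*Then $\mathcal M(x)=\mathcal B_{\tau(x)}(x)$. As $L\to\infty$, we have $e^E\to\max\{1,A^*\}$ and $\liminf e^{E^{\rm iid}}\ge B^*$. If $A^*<1$, then $E=0$ for all large $L$.*

The proposition is proved in Appendix B.

*Construction.* Fix $A\ge1$, $t\ge0$ and an integer $b\ge2$. Let
$$z=\frac b{b+1},\qquad a=\big[A(1-1/b)\big]^\alpha,\qquad J=1+\Big\lceil\frac{e^{\alpha t}-1}{1-z^\beta}\Big\rceil.$$
For $0\le r\le J-1$, define the integers $c_r=b^{J-1-r}(b+1)^r$, so that $c_r=c_0z^{-r}$. Put $\omega_i=a(1-z^\beta)$ for $1\le i<J$, and $\omega_J=a$. Summing a geometric series gives
$$\sum_{i=j}^J\omega_iz^{\beta(i-j)}=a\qquad(1\le j\le J).\tag{9}$$
Choose an integer $M\ge c_{J-1}$ so large that $\eta\triangleq(c_0/M)^\rho\sum_i\omega_i^{1+\rho}\le1/b$.

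The source alphabet consists of a letter $*$ and the pairs $(i,v)$ with $1\le i\le J$ and $v\in\mathbb Z_M$. Set
$$P(*)=1-\eta,\quad\tau(*)=0,\qquad P(i,v)=\frac1M\Big(\frac{c_0}M\Big)^\rho\omega_i^{1+\rho},\quad\tau(i,v)=i.$$
The reproduction letters are the triples $(i,l,u)$ with $1\le l\le i\le J$ and $u\in\mathbb Z_M$. For $1\le j\le i$, let
$$\mathcal B_j(i,v)=\big\{(i,l,u):\ j\le l\le i,\ \ v-u\in\{0,\dots,c_{i-l}-1\}\bmod M\big\}.$$
So the letter $(i,l,u)$ serves $c_{i-l}$ source letters, but only up to stage $l$. Reproduction letters that serve more source letters expire sooner.

Given $Q$, let $q_{il}=\sum_uQ(i,l,u)$ and $F_{ij}=\sum_{l=j}^iq_{il}z^{l-i}$. The average of $Q(\mathcal B_j(i,v))$ over $v$ is $(c_0/M)F_{ij}$. By Jensen's inequality,
$$\Psi_j(Q)\ge\sum_{i\ge j}\omega_i^{1+\rho}F_{ij}^{-\rho},\tag{10}$$
with equality when $Q(i,l,u)$ does not depend on $u$.

*The values of $A^*$ and $E_0$.* We have $F_{ij}\le z^{j-i}\sum_lq_{il}$, with equality when only $l=j$ is used. Hence (10), (1) and (9) give
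$$\min_Q\Psi_j(Q)=\Big(\sum_{i\ge j}\omega_iz^{\beta(i-j)}\Big)^{1+\rho}=a^{1+\rho}.$$
Thus $A^*=A(1-1/b)$. Since $\mathcal M(*)=\hat{\mathcal X}$ and $\mathcal M(i,v)=\mathcal B_i(i,v)$, the same use of Jensen's inequality and (1) gives, for every $L$,
$$e^{E_0}=1-\eta+\Big(\sum_i\omega_i\Big)^{1+\rho}=1-\eta+A^*\big[1+(J-1)(1-z^\beta)\big]^{1+\rho}.\tag{11}$$

*A lower bound on $B^*$.* Let $\mu_1=1$ and $\mu_j=1-z$ for $2\le j\le J$. Telescoping shows that $\sum_{j\le l}\mu_jz^{i-j}=z^{i-l}$. Consequently, the numbers $p_{ij}=\mu_jz^{i-j}F_{ij}$, for $j\le i$, satisfy
$$\sum_{j\le i}p_{ij}=\sum_{l\le i}q_{il}z^{l-i}\sum_{j\le l}\mu_jz^{i-j}=\sum_{l\le i}q_{il}.$$
They therefore form a probability vector. By (10), (1) and (9),
$$\sum_j\mu_j\Psi_j(Q)\ge\sum_j\sum_{i\ge j}\big(\mu_j\omega_iz^{\beta(i-j)}\big)^{1+\rho}p_{ij}^{-\rho}\ge\Big(a\sum_j\mu_j\Big)^{1+\rho}.$$
Dividing by $\sum_j\mu_j$, we obtain
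$$B^*\ge A^*\big[1+(J-1)(1-z)\big]^\rho.\tag{12}$$

*The limit.* As $b\to\infty$, we have $A^*\to A$ and $\eta\to0$. Also,
$$(J-1)(1-z^\beta)\to e^{\alpha t}-1,\qquad\frac{1-z}{1-z^\beta}\to\frac1\beta.$$
So (11) tends to $1+Ae^t$, and the right side of (12) tends to $Ae^{\Pi(t)}$. Applying Proposition 2 with $L$ sufficiently large for each $b$ gives the required sequence. If $A=1$, then $A^*<1$, so $E=0$ can be ensured for every $b$. ∎

### C. Proof of Theorem 3

Note that $\frac{\rho^2}{1+\rho}H_\alpha(P)=\rho\log Z$. Corollary 1 and (4) give
$$E^{\rm iid}-E\le\beta E_0+\rho\log(1+1/\rho)\le\rho\log Z+\rho\log(1+1/\rho),$$
which is the upper bound.

If $Z<4$, the lower bound holds with $d\equiv0$. Assume $Z\ge4$, and number the letters so that $P(1)\ge P(2)\ge\cdots$. The even-numbered letters have total probability at most $1/2$, and their values $P(x)^\alpha$ sum to at least $(Z-1)/2$.

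Let $\theta=2^{-\alpha}\in(1/2,1)$, and call $\sum_{x\in\mathcal D}P(x)^\alpha$ the *weight* of a set $\mathcal D$. Each even-numbered letter has weight at most $\theta$. Starting from these letters as singletons, repeatedly merge two sets of weight at most $\theta/2$ until no such pair remains. This gives sets $\mathcal D_1,\dots,\mathcal D_J$ with weights $Z_j\le\theta$, of which at most one has $Z_j\le\theta/2$. Call the others *large*. Their total weight $Z'$ satisfies
$$Z'\ge(Z-1)/2-1/2\ge Z/4.$$

Take $\hat{\mathcal X}=\mathcal X$, and set $\tau(x)=0$ for odd $x$. For $x\in\mathcal D_j$, set $\tau(x)=j$, $\mathcal B_j(x)=\{x\}$, and $\mathcal B_l(x)=\mathcal X$ for $l<j$. By (1),
$$\min_Q\Psi_j(Q)=Z_j^{1+\rho}+\sum_{i>j}P(\mathcal D_i)<\tfrac12+\tfrac12.$$
Hence $A^*<1$.

On the other hand, for any $Q$ some large set satisfies $Q(\mathcal D_j)\le Z_j/Z'$. For that set, (1) gives
$$\Psi_j(Q)\ge Z_j^{1+\rho}Q(\mathcal D_j)^{-\rho}\ge Z_j(Z')^\rho\ge\frac\theta2\Big(\frac Z4\Big)^\rho.$$
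Thus $B^*>Z^\rho/4^{1+\rho}$. Proposition 2 with large $L$ completes the proof. ∎

### D. Proof of Theorem 4

Let $A=e^E$ and $\kappa=(E_0-E)/\rho$. By (4), we may assume $\kappa>0$. For a nonzero measure $Q$ on $\hat{\mathcal X}$, let $n(s,Q)$ be the value of $\Vert\cdot\Vert_P$ at the function $x\mapsto k_x(s,Q)$. Since $d$ is normal, (3) becomes
$$\Phi(s,Q)=\big(e^{s\Delta}n(s,Q)\big)^{-\rho}.$$
The function $n$ is nonincreasing in $s$. It is homogeneous in $Q$, and superadditive in $Q$ by (2).

Fix $N$, and put $\varepsilon=\kappa/N$ and $s_l=l\varepsilon/\Delta$ for $0\le l\le N$. For $l\ge1$, let $Q_l$ minimize $\Phi(s_l,\cdot)$. Then
$$n(s_l,Q_l)\ge A^{-1/\rho}e^{-l\varepsilon},\qquad n(s,Q_0)\ge e^{-E_0/\rho}=A^{-1/\rho}e^{-N\varepsilon}\quad\text{for all }s.$$
Consider the measure $\tilde Q=Q_0+(e^\varepsilon-1)\sum_{l=1}^NQ_l$. Given $s\ge0$, let $j$ be the largest index with $s_j\le s$. Then
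$$A^{1/\rho}\,n(s,\tilde Q)\ge e^{-N\varepsilon}+(e^\varepsilon-1)\sum_{l>j}e^{-l\varepsilon}=e^{-j\varepsilon}\ge e^{-s\Delta}.$$
Normalizing $\tilde Q$ yields $e^{E^{\rm iid}}\le A[1+N(e^\varepsilon-1)]^\rho$. As $N\to\infty$, the right side tends to $A(1+\kappa)^\rho$. The second inequality of the theorem follows from (4). ∎

### E. Proof of Theorem 5

Here $k_x(s,Q)=e^{-s}+(1-e^{-s})Q(x)$, so
$$\max\{e^{-s},Q(x)\}\le k_x(s,Q)\le e^{-s}+Q(x).\tag{13}$$
Define
$$\varphi(s,Q)=e^{-\rho s\Delta}\sum_xP(x)\big(e^{-s}+Q(x)\big)^{-\rho}.$$
By (3) and (13), $\varphi\le\Phi\le2^\rho\varphi$.

*Part 1.* Let $N=\lceil\log K\rceil$ and $W=N+1\le2+\log K$. For $1\le l\le N$, let $Q_l$ minimize $\Phi(l,\cdot)$. Let $Q$ be the average of $Q_1,\dots,Q_N$ and the uniform distribution. Given $s\ge0$, put $t=s-\log W$.

If $t\le0$, then (13) gives $\Phi(s,Q)\le e^{\gamma s}\le W^\gamma\le W^\gamma e^E$.

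If $t>0$, let $l=\min\{\lceil t\rceil,N\}$. We claim that
$$e^{-s}+Q(x)\ge\big(e^{-l}+Q_l(x)\big)/W.$$
For $t\le N$, this follows from $e^{-s}=e^{-t}/W\ge e^{-l}/W$. For $t>N$, it follows from $Q(x)\ge(1/K+Q_N(x))/W$ and $1/K\ge e^{-N}$. Since $l\le t+1$, we obtain
$$\Phi(s,Q)\le2^\rho W^\rho e^{-\rho\Delta(s-l)}\varphi(l,Q_l)\le2^\rho W^\gamma e^{\rho\Delta}e^E.$$
Proposition 1 gives the claim.

*Part 2.* Write $P(x)=x^{-1-\gamma}/\zeta$, where $1\le\zeta\le1+1/\gamma$.

To bound $E$, fix $s\ge0$ and let $m=e^s$. Take $Q$ proportional to $P^\alpha$ on the letters $x\le m$, and zero elsewhere. Since $\alpha(1+\gamma)=1-\beta\Delta$, (13) gives
$$\Phi(s,Q)\le m^{-\rho\Delta}\Big[\Big(\sum_{x\le m}x^{\beta\Delta-1}\Big)^{1+\rho}+m^\rho\sum_{x>m}x^{-1-\gamma}\Big].$$
Comparison with integrals bounds the two sums by $m^{\beta\Delta}/(\beta\Delta)$ and $(1+1/\gamma)m^{-\gamma}$, respectively. All powers of $m$ cancel, which proves the bound on $e^E$.

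To bound $E^{\rm iid}$, let $J=\lfloor\log_2K\rfloor$. Consider the disjoint blocks $\mathcal D_j=\{2^j,\dots,2^{j+1}-1\}$ for $0\le j<J$. For any $Q$, some block has $Q(\mathcal D_j)\le1/J$. Choose $s$ with $e^s=J2^j$. The average of $e^{-s}+Q(x)$ over this block is at most $2/(J2^j)$. By Jensen's inequality,
$$\Phi(s,Q)\ge\varphi(s,Q)\ge(J2^j)^{-\rho\Delta}\,\frac{2^{-(j+1)(1+\gamma)}}{\zeta}\;2^j\Big(\frac{J2^j}2\Big)^\rho=\frac{J^\gamma}{2^{1+\gamma+\rho}\,\zeta}.$$
Proposition 1 completes the proof. ∎

## V. Concluding Remarks

We determined the worst penalty of i.i.d. guessing exactly as a function of $E_0-E$. We also determined it up to additive constants for each fixed source and for Hamming distortion. Two finer questions remain open.

- The examples in Theorem 2 use growing alphabets and widely separated distortion scales, and they exceed the ideal value of $e^{E_0}$ by one. We have not found the exact worst case for fixed alphabet sizes, or when $E$ and $E_0$ are both fixed and small.
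- For normal distortion measures, the coefficient of the logarithm in Theorem 4 is optimal. The exact analogue of $\Pi$ for this class is not determined here.

## Appendix A: Proof of Proposition 1

We have $I(T,V)+D(TV\Vert Q)=\sum_xT(x)D(V(\cdot|x)\Vert Q)$. The Gibbs variational formula therefore gives
$$\min_V\Big\{I(T,V)+D(TV\Vert Q)+s\Big[\sum_{x,y}T(x)V(y|x)d(x,y)-\Delta\Big]\Big\}=-\sum_xT(x)\log f_x(s,Q),$$
where the minimum is over all channels. Denote the right side by $\ell(T,s,Q)$.

The expression in braces is affine in $s$. It is convex and continuous in $V$ on the compact set of channels supported on the support of $Q$. The minimax theorem yields
$$R(T,Q|\Delta)=\sup_{s\ge0}\ell(T,s,Q).$$
The same argument applied to $I(T,V)=\min_Q[I(T,V)+D(TV\Vert Q)]$, which is convex in $V$, yields
$$R(T|\Delta)=\sup_{s\ge0}\min_Q\ell(T,s,Q).$$

A second use of the Gibbs formula gives
$$\max_T\,[\rho\,\ell(T,s,Q)-D(T\Vert P)]=\log\Phi(s,Q).$$
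This proves the formula for $E^{\rm iid}$. For fixed $s$, the bracket is continuous, concave in $T$ and convex in $Q$. We may therefore exchange $\max_T$ and $\min_Q$, which proves the formula for $E$. ∎

## Appendix B: Proof of Proposition 2

The identity $\mathcal M(x)=\mathcal B_{\tau(x)}(x)$ follows from the definition of $d_L$.

*Upper bound.* Fix $A'\ge1$ with $A'>A^*$. For each $j$, choose a positive distribution $Q_j$ with $\Psi_j(Q_j)<A'$. Such a choice is obtained by mixing a minimizer with a small amount of the uniform distribution. We show that, for large $L$, $\min_Q\Phi(s,Q)\le A'$ for every $s\ge0$.

First let $0\le s\le\sqrt L$, and put $\eta=\Pr\{\tau(X)\ge1\}<1$. If $\tau(x)=0$, then $f_x(s,Q)=e^s$. Otherwise $f_x(s,Q)\ge e^{-s/L}$. Hence, for every $Q$,
$$\Phi(s,Q)\le(1-\eta)e^{-\rho s}+\eta e^{\rho s/L}.$$
The right side is convex in $s$ and equals one at $s=0$. For large $L$ it is less than one at $s=\sqrt L$, so it is at most one on the whole interval.

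The remaining slopes are covered by the intervals $[L^{2j-3/2},L^{2j+1/2}]$ for $1\le j<J$, together with $[L^{2J-3/2},\infty)$. Let $s$ lie in the $j$-th interval.

- If $\tau(x)<j$, then $sL^{-2\tau(x)}\ge\sqrt L$. Hence $f_x(s,Q_j)\ge e^{\sqrt L}\min_yQ_j(y)$.
- If $\tau(x)\ge j$, every $y\in\mathcal B_j(x)$ has $\Delta-d_L(x,y)\ge-L^{-2j-1}$, and this difference is positive when $j=J$. Hence $f_x(s,Q_j)\ge e^{-1/\sqrt L}Q_j(\mathcal B_j(x))$.

Therefore, for large $L$,
$$\Phi(s,Q_j)\le e^{\rho/\sqrt L}\,\Psi_j(Q_j)+\big(e^{\sqrt L}\min_yQ_j(y)\big)^{-\rho}<A'.$$
This proves $\limsup e^E\le\max\{1,A^*\}$. If $A^*<1$, the choice $A'=1$ gives $E=0$ for all large $L$.

*Lower bounds.* Let $\xi=e^{-\sqrt L}$. Given $Q$, define the distribution
$$Q'(y)=\frac{Q(y)+\xi}{1+\xi|\hat{\mathcal X}|}.$$
Take $s_j=L^{2j-1/2}$, and let $\tau(x)\ge j$. The quantity $s_j(\Delta-d_L(x,y))$ is at most $1/\sqrt L$ for $y\in\mathcal B_j(x)$, and at most $-\sqrt L$ for all other $y$. Since $\mathcal B_j(x)$ is nonempty,
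$$f_x(s_j,Q)\le e^{1/\sqrt L}\big[Q(\mathcal B_j(x))+\xi\big]\le e^{1/\sqrt L}\big(1+\xi|\hat{\mathcal X}|\big)\,Q'(\mathcal B_j(x)).$$
Thus $\Phi(s_j,Q)\ge(1-o(1))\Psi_j(Q')$, uniformly in $Q$ and $j$. As $Q'$ does not depend on $j$, Proposition 1 gives $\liminf e^E\ge A^*$ and $\liminf e^{E^{\rm iid}}\ge B^*$. Together with $E\ge0$, this completes the proof. ∎

## References

[1] J. L. Massey, "Guessing and entropy," in *Proc. IEEE Int. Symp. Inf. Theory*, 1994, p. 204.

[2] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 99–105, 1996.

[3] E. Arikan and N. Merhav, "Guessing subject to distortion," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, pp. 1041–1056, 1998.

[4] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, and M. Médard, "Why botnets work: Distributed brute-force attacks need no synchronization," *IEEE Trans. Inf. Forensics Security*, vol. 14, no. 9, pp. 2288–2299, 2019.

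[5] S. Kuzuoka, "Asynchronous guessing subject to distortion," arXiv:2012.04901, 2020.

[6] A. Cohen and N. Merhav, "Universal randomized guessing subject to distortion," *IEEE Trans. Inf. Theory*, vol. 68, no. 12, 2022.

[7] S. Tridenski and R. Zamir, "Analogy and duality between random channel coding and lossy source coding," arXiv:1701.07707, 2017.

[8] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, no. 4, pp. 405–417, 1974.

[9] Y. Jitsumatsu, "Computation of the optimal error exponent function for fixed-length lossy source coding in discrete memoryless sources," arXiv:2312.03784, 2023.

[10] R. Ahlswede, "Extremal properties of rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 36, no. 1, pp. 166–171, 1990.

[11] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
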